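# The Deep Network Limit of the Neural Parametric Fokker–Planck Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Zha and Zhou solve Fokker–Planck equations with a variational semi-implicit scheme on normalizing flows, in which only the gradient part of a displacement is penalized. We determine what this scheme computes when the network is universal, as planar flows of unrestricted depth are. In dimension $d\ge2$ its transport term relaxes to the barycentric weak transport cost, for which martingale spreading is free. As the time step tends to zero the scheme converges, but in general not to the Fokker–Planck solution. The limit jumps at time zero, and then follows the unique solution of a variational inequality on the densities that are log-convex relative to the Gibbs distribution. We characterize when the two evolutions agree. We also prove a dimension-free logarithmic Sobolev inequality for these densities, which shows that the limit has no Arrhenius metastability.

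## 1. Introduction

The Fokker–Planck equation
$$\partial_t\mu=\nabla\cdot(\mu\nabla V)+D\Delta\mu,\qquad \mu_0=\rho_0, \tag{1.1}$$
is the Wasserstein gradient flow of $D\mathcal H$. Here $\mathcal H(\rho)=\mathrm{KL}(\rho\|\rho_*)$ and $\rho_*\propto e^{-V/D}$. Its solution is the limit of the JKO scheme [19].

To compute it in high dimension, Liu, Li, Zha and Zhou [23] write the density as $T_\sharp p$, where $p$ is the standard Gaussian and $T$ is a neural network. They update $T$ by a tractable substitute for the JKO step. This paper studies that substitute. Replacing $(V,t)$ by $(V/D,Dt)$, we take $D=1$ unless $D$ is displayed.

### 1.1. The semi-implicit scheme

Let $P_\rho$ be the orthogonal projection of $L^2(\rho;\mathbb R^d)$ onto the gradient fields. The cost assigned in [23, Section 4.2] to moving $\rho$ by a map $S$ is
$$\widehat W_\rho(S)^2=\sup_\varphi\int\big(2\nabla\varphi\cdot(S-\mathrm{id})-|\nabla\varphi|^2\big)\,d\rho=\|P_\rho(S-\mathrm{id})\|_{L^2(\rho)}^2 .$$
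Given $T_k$ in a class $\mathcal N$ of networks, with $\rho_k=T_{k\sharp}p$, the scheme minimizes
$$\mathcal E_h(T\,|\,T_k)=\frac1{2h}\widehat W_{\rho_k}(T\circ T_k^{-1})^2+\mathcal H(T_\sharp p),\qquad T\in\mathcal N. \tag{1.2}$$
The infimum need not be attained. We call $(T_k)$ an *$\varepsilon$-solution* if each $T_{k+1}$ attains it up to $\varepsilon$.

For a fixed network satisfying a coercivity assumption, the scheme is locally consistent with the parametric Fokker–Planck equation [23, Theorem 4.5]. That equation is close to (1.1) when the network's approximation error is small. This suggests a question: **what does (1.2) compute when the network can approximate every map?**

An example shows that the answer is not the JKO step. Take $d=2$, $T_0=\mathrm{id}$ and $\rho_*=N(0,2I)$. The map $T(x)=(x_1-x_2,\,x_1+x_2)$ sends $p$ to $\rho_*$, and $\nabla\cdot(p\,(T-\mathrm{id}))=0$. Hence $\mathcal E_h(T|T_0)=0$ for every $h$.

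This map is the composition of $x\mapsto x-x_2e_1$ followed by $x\mapsto x+(x_1+x_2)e_2$. Replacing each linear form $\ell$ by $n\tanh(\ell/n)$ gives two layers of the architecture in [23]. These already reach equilibrium, to any accuracy, in one step.

### 1.2. The limiting equation

Let $\mathcal S$ be the set of probability densities $\rho=e^u\rho_*$ with $u:\mathbb R^d\to\mathbb R$ convex and $\mathcal H(\rho)<\infty$. The limit of the scheme has two stages.

First, $\rho_0$ is replaced by $\Pi\rho_0\in\mathcal S$, the minimizer of $\mathcal H$ among the measures that dominate $\rho_0$ in convex order.

Then the density follows a semigroup $\mathsf F_t$ on $\mathcal S$, which formally solves
$$\partial_t\rho=\nabla\cdot(\rho\nabla V)+\Delta\rho+\nabla^2\!:\!\mathsf A,\qquad \mathsf A\succeq0,\quad \nabla^2u\succeq0,\quad \mathsf A\!:\!\nabla^2u=0 .$$
Thus extra diffusion appears where it is needed to keep $u=\log(\rho/\rho_*)$ convex. Definition 5.1 gives the rigorous formulation.

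### 1.3. Sketch of the analysis

Throughout, $d\ge2$ and $V\in C^2$ satisfies the hypotheses of [23, Theorems 5.1 and 5.14]:
$$\|\nabla^2V\|\le\Lambda,\qquad V=U+\phi,\qquad \nabla^2U\succeq KI\ \ (K>0),\qquad B:=\sup\phi-\inf\phi<\infty .$$
Our main results are summarized below.

**Theorem 3.1** (Relaxation). *The infimum of $\widehat W_\rho(S)^2$ over maps with $S_\sharp\rho=\nu$ equals the barycentric weak transport cost*
$$\overline W(\rho,\nu)^2=\inf\big\{\mathbb E\,|\mathbb E[Y|X]-X|^2:\ X\sim\rho,\ Y\sim\nu\big\}.$$

**Theorem 5.4 and Corollary 5.5** (Limit of the scheme). *Let $\mathcal N$ be universal, for example the class of all planar flows. As $h\to0$, the densities of any $o(h^2)$-solutions converge in $L^1$ to $\mathsf F_t\Pi\rho_0$, uniformly for $0<t\le\tau$. The limit equals the solution $\mu_t$ of (1.1) on $(0,\tau]$ if and only if $V+\log\mu_t$ is convex for every $t\in[0,\tau]$.*

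**Theorem 5.6** (Asymptotic convergence). *For an absolute constant $C_0$ and every $D>0$,*
$$\mathcal H(\mathsf F_t\Pi\rho_0)\le\exp\Big(-\frac{KD\,t}{C_0(D+B)}\Big)\mathcal H(\rho_0).$$

The corresponding rate in [23, Theorem 5.1] is $Ke^{-B/D}$. For potentials with several wells, the true rate of (1.1) is exponentially small in $1/D$ [24]. So the discrepancy is not confined to an initial layer.

### 1.4. Literature review

Jin, Liu, Wu, Ye and Zhou [18] later removed the projection $P_\rho$ from the parametric metric in order to reduce the computational cost. We know of no analysis of (1.2) over a universal class.

The cost $\overline W$ was introduced in [16] and identified with a projection in convex order in [1, 14]. Gozlan and Juillet [14] showed that its optimizers consist of a proximal map followed by a martingale, and this structure reappears in Theorem 4.3. Dynamic formulations are given in [15, 17]. Minimizing movements in which martingale transport has a positive cost are studied in [5]. To our knowledge, the link between $\widehat W$ and $\overline W$ and the limiting evolution are new.

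The map $\Pi$ is an I-projection in the sense of Csiszár [9]. It is the log-convex counterpart of the log-concave projection [11, 20], and its empirical version on the line appears in [10].

Logarithmic Sobolev inequalities for convex functions are characterized on the line in [27]. They are proved with polynomial constants for Gaussian convolutions of compactly supported measures in [6]. Ours covers all bounded perturbations of strongly convex potentials, in any dimension.

Several techniques are borrowed:

- Lemma 3.2 uses the laminates of compensated compactness [12, 29].
- Our uniqueness proof adapts Gigli's argument for the heat flow [13].
- Lemma 5.3 follows the lower energy estimate for rate-independent systems [25].
- Universality of related flows is known for maps [22] and in relative entropy [2]. We need both properties at once for tanh layers, and derive this from ideas in [7, 8, 26].

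### 1.5. Organization of this paper

Section 2 collects background. Section 3 computes the relaxation of $\widehat W$, and Section 4 solves one step of the scheme. Section 5 treats the limits $h\to0$ and $t\to\infty$. Section 6 gives examples. Two approximation arguments are deferred to the appendices.

## 2. Background

We normalize $\rho_*=e^{-V}$ and identify measures with their densities. Let $\mathcal P$ be the set of probability densities with $\mathcal H<\infty$. Since $\rho_*$ has a finite Gaussian moment, the entropy inequality gives
$$\int|x|^2\,d\rho\le C\,(1+\mathcal H(\rho)). \tag{2.1}$$
The Fisher information $\mathcal I(\rho)=\int|\nabla\rho+\rho\nabla V|^2/\rho$ is convex in $\rho$. The Hellinger distance $d_H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2}$ satisfies
$$d_H^2\le \mathrm{KL},\qquad d_H^2\le\|\rho-\rho'\|_{L^1}\le2d_H .$$

For a positive continuous density $\rho$, the gradients that belong to $L^2(\rho)$ form the closure of $\nabla C_c^\infty$. This follows by truncation, cutoff and mollification.

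### 2.1. Convex order and weak transport

We write $\eta\le_{cx}\nu$ if $\int\varphi\,d\eta\le\int\varphi\,d\nu$ for all convex $\varphi$. It suffices to test convex Lipschitz functions. For measures with finite first moments, Strassen's theorem [28] says that this holds exactly when there are $Z\sim\eta$ and $Y\sim\nu$ with $\mathbb E[Y|Z]=Z$.

For convex $u:\mathbb R^d\to\mathbb R$ and $h>0$, define
$$Q_hu(x)=\min_y\Big\{u(y)+\frac{|x-y|^2}{2h}\Big\}.$$
This function is convex and $C^1$. The minimizer $Jx=x-h\nabla Q_hu(x)$ is 1-Lipschitz in $x$, and $\nabla Q_hu(x)\in\partial u(Jx)$. Consequently
$$u(y)\ge Q_hu(x)+\tfrac h2|\nabla Q_hu(x)|^2+\nabla Q_hu(x)\cdot(y-x), \tag{2.2}$$
and almost everywhere
$$u\ge u\circ J+h|\nabla Q_hu|^2,\qquad \tfrac h2|\nabla Q_hu|^2\le u-Q_hu\le\tfrac h2|\nabla u|^2. \tag{2.3}$$
For $h=0$ we set $Q_0u=u$ and $J=\mathrm{id}$.

The duality theorem [16, Theorem 2.11], for measures with finite first moments, states that
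$$\overline W(\rho,\nu)^2=\sup_u\Big\{\int Q_{1/2}u\,d\rho-\int u\,d\nu\Big\}, \tag{2.4}$$
where $u$ ranges over convex Lipschitz functions bounded below.

### 2.2. Densities that are log-convex relative to $\rho_*$

We call $u$ the *potential* of $e^u\rho_*$, and write $\mathcal S_E=\{\rho\in\mathcal S:\mathcal H(\rho)\le E\}$.

**Lemma 2.1.** (i) *If $u$ is convex and $\int e^u d\rho_*\le1$, then $u\le V+c_0$, where $c_0=\frac d2\log\frac\Lambda{2\pi}$. If also $u(x_0)\ge-R$ for some $|x_0|\le R$, then*
$$|u(x)|\le C(1+|x|^2),\qquad|\nabla u(x)|\le C(1+|x|),\qquad C=C(V,R). \tag{2.5}$$

(ii) *The bounds (2.5) hold uniformly on $\mathcal S_E$. This set is convex and compact in $L^1$. Convergence in it implies locally uniform convergence of the potentials and almost everywhere convergence of their gradients.*

*Proof.* For each $x$ there is $q$ such that $(u-V)(x+z)\ge(u-V)(x)+q\cdot z-\Lambda|z|^2/2$. Exponentiating and integrating in $z$ gives $u\le V+c_0$. The inequality $u(x)\ge2u(x_0)-u(2x_0-x)$ gives the lower bound. The gradient bound then follows from convexity.

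By (2.1), a fixed ball has mass at least $1/2$ under every $\rho\in\mathcal S_E$. So it contains a point where $u\ge-\log2$, and (2.5) is uniform.

Any sequence of potentials therefore has a locally uniformly convergent subsequence. By convexity, the gradients converge almost everywhere. Tightness, Scheffé's lemma and lower semicontinuity of $\mathcal H$ show that the densities converge in $L^1$ to an element of $\mathcal S_E$. Finally, $\mathcal S_E$ is convex because $\mathcal H$ is convex and sums of log-convex functions are log-convex. ∎

We will repeatedly use the following identity. If $u$ is convex, $\nu=e^u\rho_*$ is a probability density and $\mu\in\mathcal P$, then
$$\mathcal H(\mu)=\mathrm{KL}(\mu\|\nu)+\int u\,d\mu. \tag{2.6}$$

## 3. Relaxation of the transport term

**Theorem 3.1.** *Let $\rho$ be a positive continuous probability density and $\nu$ a probability measure, both with finite second moment. Then*
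$$\inf\{\widehat W_\rho(S):S\text{ Borel},\ S_\sharp\rho=\nu\}=\overline W(\rho,\nu).$$

The upper bound rests on the next lemma. It says that conditional fluctuations can be realized by maps at no cost.

**Lemma 3.2.** *Let $X\sim\rho$, $Y\sim\nu$ and $b(x)=\mathbb E[Y|X=x]$. There are Borel maps $S_n$ such that $S_{n\sharp}\rho=\nu$, $S_n\rightharpoonup b$ weakly in $L^2(\rho)$, and $P_\rho(S_n-b)\to0$ strongly.*

Its proof is in Appendix A.

*Proof of Theorem 3.1.* For any coupling, Lemma 3.2 gives $\widehat W_\rho(S_n)\to\|P_\rho(b-\mathrm{id})\|\le\|b-\mathrm{id}\|$. This proves the upper bound.

Conversely, let $u$ be convex with at most quadratic growth. Put $y=S(x)$ in (2.2) and integrate. Since $\nabla Q_hu$ is a gradient in $L^2(\rho)$, we may replace $S-\mathrm{id}$ by its projection. Completing the square gives
$$\frac1{2h}\widehat W_\rho(S)^2+\int u\circ S\,d\rho\ \ge\ \int Q_hu\,d\rho+\frac1{2h}\big\|P_\rho(S-\mathrm{id})+h\nabla Q_hu\big\|_{L^2(\rho)}^2. \tag{3.1}$$
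Take $h=1/2$, drop the last term, and apply (2.4). ∎

**Remark 3.3.** For $d=1$ the projection $P_\rho$ is the identity, and the infimum is $W_2(\rho,\nu)$. The phenomenon needs at least two dimensions.

## 4. One step of the scheme

### 4.1. Universal classes of pushforward maps

**Definition 4.1.** Let $\mathcal N$ be a class of $C^1$ diffeomorphisms $T$ of $\mathbb R^d$ with $T_\sharp p\in\mathcal P$. It is *universal* if, for every Borel map $T$ with $T_\sharp p\in\mathcal P$, there are $T_n\in\mathcal N$ such that
$$T_n\to T\ \text{ in }L^2(p),\qquad\limsup_n\mathcal H(T_{n\sharp}p)\le\mathcal H(T_\sharp p).$$

The networks used in [23] are *planar flows*. These are compositions of layers $x\mapsto x+a\tanh(w\cdot x+b)$ with $w\cdot a>-1$. Let $\mathcal N_L$ be the class of depth $L$. The identity is a layer, so these classes increase with $L$.

**Theorem 4.2.** *The class $\mathcal N_\infty=\bigcup_L\mathcal N_L$ is universal.*

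Its proof is in Appendix B.

### 4.2. A dual problem over convex potentials

For $\rho\in\mathcal P$ and $h\ge0$, set
$$m_h(\rho)=\sup\Big\{\int Q_hu\,d\rho:\ u\text{ convex},\ \int e^u d\rho_*=1\Big\}. \tag{4.1}$$
For $h>0$, dropping the convexity requirement would give the dual of the JKO step.

**Theorem 4.3.** *Problem (4.1) has a unique maximizer $u$. Write $M_h\rho=e^u\rho_*$, and let $J$ be the proximal map of $u$.*

(a) *The density $\nu=M_h\rho$ lies in $\mathcal S$. The measure $\eta=J_\sharp\rho$ satisfies $\eta\le_{cx}\nu$ and $\int u\,d\eta=\mathcal H(\nu)$.*

(b) *$d_H(M_h\rho,M_h\rho')\le d_H(\rho,\rho')$ for all $\rho,\rho'\in\mathcal P$.*

(c) *$\Pi\rho:=M_0\rho$ is the unique minimizer of $\mathcal H$ on $\{\mu:\rho\le_{cx}\mu\}$. It equals $\rho$ exactly when $\rho\in\mathcal S$. Moreover $\mathrm{KL}(\Pi\rho\|M_h\rho)\le C_\rho h$.*

*Proof. Existence.* Since $u=0$ is admissible, we can take a maximizing sequence with $\int u_n\,d\rho\ge\int Q_hu_n\,d\rho\ge0$. The nonnegative functions $V+c_0-u_n$ then have bounded $\rho$-integrals. So Lemma 2.1(i) applies with a common $R$, and a subsequence converges locally uniformly to a convex $u$.

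We have $\limsup Q_hu_n\le Q_hu$ and $Q_hu_n\le V+c_0$. Fatou's lemma gives $\int Q_hu\,d\rho\ge m_h(\rho)$ and $\int e^ud\rho_*\le1$. The last integral equals 1, since otherwise adding a constant to $u$ would exceed the supremum. Thus $u$ is a maximizer. It also maximizes
$$\Psi(v)=\int Q_hv\,d\rho-\log\int e^v d\rho_*$$
over all convex $v$.

(a) Let $v$ be convex and Lipschitz, and put $u_t=(1-t)u+tv$. The function $t\mapsto Q_hu_t(x)$ is concave. Its right derivative at $0$ is $(v-u)(Jx)$, because the minimizing point depends continuously on $t$. The function $t\mapsto e^{u_t(x)}$ is convex. Monotone convergence of the difference quotients in $\Psi(u_t)\le\Psi(u)$ yields
$$\int(v-u)\,d\eta\le\int(v-u)\,d\nu .$$
Taking $v=0$ gives $\mathcal H(\nu)=\int u\,d\nu\le\int u\,d\eta<\infty$. Replacing $v$ by $sv$ and letting $s\to\infty$ gives $\eta\le_{cx}\nu$. In particular $\int u\,d\eta\le\int u\,d\nu$.

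(b) Let $u,u'$ be any maximizers for $\rho,\rho'$, with densities $\nu,\nu'$. Put
$$\beta=\int\sqrt{\nu\nu'},\qquad r=e^{(Q_hu'-Q_hu)/2}.$$
For $t>0$ the function $u_t=2\log(e^{u/2}+te^{u'/2})$ is convex. The minimum of a sum is at least the sum of the minima, so
$$e^{Q_hu_t/2}\ge e^{Q_hu/2}+te^{Q_hu'/2}.$$
Hence $\Psi(u_t)\le\Psi(u)$ implies
$$2\int\log(1+tr)\,d\rho\le\log(1+2t\beta+t^2).$$
Dividing by $2t$ and letting $t\to0$ gives $\int r\,d\rho\le\beta$. By symmetry, $\int r^{-1}d\rho'\le\beta$. Cauchy–Schwarz now gives $\int\sqrt{\rho\rho'}\le\beta$, which is (b). The case $\rho=\rho'$ proves uniqueness of the maximizer.

(c) Denote the maximizers for steps $0$ and $h$ by $u^0$ and $u^h$. By (a), $\rho\le_{cx}\Pi\rho$ and $\int u^0d\rho=\mathcal H(\Pi\rho)$. If $\rho\le_{cx}\mu\in\mathcal P$, then (2.6) gives
$$\mathcal H(\mu)\ge\mathrm{KL}(\mu\|\Pi\rho)+\mathcal H(\Pi\rho).$$
This proves the first claim. If $\rho\in\mathcal S$, its own potential maximizes (4.1) for $h=0$, again by (2.6). Finally,
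$$\int u^h\,d\Pi\rho\ge\int u^hd\rho\ge m_h(\rho)\ge\int Q_hu^0d\rho .$$
Therefore $\mathrm{KL}(\Pi\rho\|M_h\rho)\le\int(u^0-Q_hu^0)\,d\rho\le\frac h2\int|\nabla u^0|^2d\rho$. The last integral is finite by (2.5). ∎

### 4.3. Minimizers of the scheme

**Theorem 4.4.** *Let $\mathcal N$ be universal, $T_k\in\mathcal N$, $\rho=T_{k\sharp}p$ and $h>0$. Then $\inf_{\mathcal N}\mathcal E_h(\cdot|T_k)=m_h(\rho)$, and*
$$\mathcal E_h(T|T_k)\ge m_h(\rho)+\mathrm{KL}(T_\sharp p\,\|\,M_h\rho). \tag{4.2}$$
*Moreover, $M_h\rho$ is the unique minimizer of $\frac1{2h}\overline W(\rho,\cdot)^2+\mathcal H$.*

*Proof.* Let $u,J,\eta,\nu$ be as in Theorem 4.3. Combining (3.1) and (2.6) gives (4.2), for every Borel $T$ with $T_\sharp p\in\mathcal P$.

By Strassen's theorem there are $X\sim\rho$ and $Y\sim\nu$ with $\mathbb E[Y|X]=JX$. Lemma 3.2 provides maps $S_n$ with $S_{n\sharp}\rho=\nu$ and
$$\limsup_n\mathcal E_h(S_n\circ T_k|T_k)\le\frac1{2h}\|J-\mathrm{id}\|^2_{L^2(\rho)}+\int u\,d\eta=m_h(\rho).$$
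The map $T\mapsto\widehat W_\rho(T\circ T_k^{-1})$ is 1-Lipschitz on $L^2(p)$. So universality lets us replace $S_n\circ T_k$ by elements of $\mathcal N$. The last assertion follows from these two bounds and Theorem 3.1. ∎

**Remark 4.5** (Local minimizers are global). Suppose $T\in\mathcal N$ has $\mathcal E_h(T|T_k)>m_h(\rho)$, and put $S=T\circ T_k^{-1}$. With $(X,Y)$ as above, let $Y_\theta$ equal $Y$ on an independent event of probability $\theta$, and $S(X)$ otherwise. Apply Lemma 3.2 to $(X,Y_\theta)$.

By convexity, the objective values of the resulting maps $S_n$ are asymptotically at most $(1-\theta)\mathcal E_h(T|T_k)+\theta m_h(\rho)$. By weak convergence, $\|S_n-S\|^2\to\theta\,\mathbb E|Y-S(X)|^2$. Hence every $L^2(p)$ neighborhood of $T$ contains a strictly better element of $\mathcal N$.

## 5. The limiting equation and its asymptotic properties

### 5.1. The constrained Fokker–Planck equation

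**Definition 5.1.** An $L^1$-continuous curve $(\rho_t)_{t\ge0}$ in $\mathcal S$ solves the *constrained Fokker–Planck equation* if, for all $s\le t$ and all convex Lipschitz $\varphi$,
$$\int\varphi\,d(\rho_t-\rho_s)\ge-\int_s^t\!\!\int\nabla\varphi\cdot(\nabla\rho_r+\rho_r\nabla V)\,dx\,dr, \tag{5.1}$$
$$\mathcal H(\rho_t)+\int_0^t\mathcal I(\rho_r)\,dr\le\mathcal H(\rho_0). \tag{5.2}$$

**Theorem 5.2** (Well-posedness). *Each $\rho_0\in\mathcal S$ has a unique solution $\rho_t=\mathsf F_t\rho_0$, and equality holds in (5.2). As $h\to0$,*
$$M_h^{\lfloor t/h\rfloor}\rho_0\to\mathsf F_t\rho_0\quad\text{in }L^1,\text{ locally uniformly in }t .$$
*The maps $\mathsf F_t$ form a semigroup of contractions for $d_H$.*

For the proof we need to know that (5.1) alone limits the dissipation of entropy.

**Lemma 5.3.** *Every $L^1$-continuous curve in $\mathcal S_E$ satisfying (5.1) obeys $\mathcal H(\rho_t)\ge\mathcal H(\rho_0)-\int_0^t\mathcal I(\rho_r)\,dr$.*

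*Proof.* Let $u_r$ be the potential of $\rho_r$, so that $\nabla\rho_r+\rho_r\nabla V=\rho_r\nabla u_r$. Inequality (5.1) extends to convex $\varphi$ satisfying (2.5). To see this, approximate $\varphi$ by $\inf_y\{\varphi(y)+n|\cdot-y|\}$ and use (2.1) and dominated convergence.

For a partition $(t_i)$ of $[0,t]$, (2.6) and (5.1) give
$$\mathcal H(\rho_{t_{i+1}})-\mathcal H(\rho_{t_i})\ge\int u_{t_i}\,d(\rho_{t_{i+1}}-\rho_{t_i})\ge-\int_{t_i}^{t_{i+1}}\!\!\int\nabla u_{t_i}\cdot\nabla u_r\,d\rho_r\,dr .$$
Sum over $i$ and let the mesh tend to zero. By Lemma 2.1(ii), the integrands tend almost everywhere to $|\nabla u_r|^2$ and are bounded by $C(1+|x|^2)$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 5.2. Uniqueness.* Let $\rho_t,\rho'_t$ be solutions on a common interval with the same initial value, and put $E=\mathcal H(\rho_0)$. Their average $\bar\rho_t$ lies in $\mathcal S_E$. It satisfies (5.1), which is linear in the density. Lemma 5.3, convexity of $\mathcal I$ and (5.2) give
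$$\mathcal H(\bar\rho_t)\ge E-\int_0^t\frac{\mathcal I(\rho_r)+\mathcal I(\rho'_r)}2\,dr\ge\frac{\mathcal H(\rho_t)+\mathcal H(\rho'_t)}2 .$$
Strict convexity of $\mathcal H$ forces $\rho_t=\rho'_t$.

*Discrete inequalities.* Write $\nu_k=M_h^k\rho_0=e^{u_k}\rho_*$ and $b_k=\nabla Q_hu_{k+1}$. Theorem 4.3(a) says that $(\mathrm{id}-hb_k)_\sharp\nu_k\le_{cx}\nu_{k+1}$. Hence, for convex $\varphi$ of at most quadratic growth,
$$\int\varphi\,d(\nu_{k+1}-\nu_k)\ge-h\int\nabla\varphi\cdot b_k\,d\nu_k. \tag{5.3}$$
By (2.6), (2.3) and Theorem 4.3(a),
$$\mathcal H(\nu_k)\ge\int u_{k+1}\,d\nu_k\ge\mathcal H(\nu_{k+1})+h\int|b_k|^2d\nu_k. \tag{5.4}$$
Thus all $\nu_k$ lie in $\mathcal S_E$. Also $|b_k|\le|\nabla u_{k+1}|\le C(1+|x|)$, uniformly in $k$ and $h$.

*Compactness.* For $l\ge k$, sum (5.3) with the fixed test function $\varphi=u_k$. This gives
$$\mathrm{KL}(\nu_l\|\nu_k)=\mathcal H(\nu_l)-\mathcal H(\nu_k)-\int u_k\,d(\nu_l-\nu_k)\le C(l-k)h .$$
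The curves $\nu_{\lfloor t/h\rfloor}$ are therefore asymptotically equicontinuous in the compact space $(\mathcal S_E,d_H)$. By Arzelà–Ascoli, any sequence $h\to0$ has a subsequence along which they converge locally uniformly. The limit is a continuous curve $\rho_t=e^{v_t}\rho_*$ in $\mathcal S_E$.

*Identification.* Fix $t$ and let $k=\lfloor t/h\rfloor$. By Lemma 2.1 and (2.3), the convex functions $Q_hu_{k+1}$ converge locally uniformly to $v_t$. Hence $b_k\to\nabla v_t$ almost everywhere. By (2.1), also $\nu_k\to\rho_t$ in $L^1((1+|x|)dx)$.

Summing (5.3) and passing to the limit gives (5.1). Summing (5.4) and using Fatou's lemma gives (5.2). Equality in (5.2) follows from Lemma 5.3.

Uniqueness yields convergence of the whole family. Together with the equality in (5.2), it also yields the semigroup property. The contraction property is inherited from Theorem 4.3(b). ∎

### 5.2. Convergence of the scheme

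**Theorem 5.4** (Main theorem). *Let $\mathcal N$ be universal and $\rho_0\in\mathcal P$. For each $h$, let $(T_k^h)$ be an $\varepsilon_h$-solution of (1.2), with densities $\rho^h_k$. Assume $\rho_0^h\to\rho_0$ in $L^1$ and $\varepsilon_h=o(h^2)$. Then for every $\tau>0$,*
$$\lim_{h\to0}\ \sup_{0<t\le\tau}\big\|\rho^h_{\lceil t/h\rceil}-\mathsf F_t\Pi\rho_0\big\|_{L^1}=0 .$$

*Proof.* By (4.2), $d_H(\rho^h_{k+1},M_h\rho^h_k)\le\sqrt{\varepsilon_h}$. Theorem 4.3(b) and (c) then give, for $k\ge1$,
$$d_H\big(\rho_k^h,M_h^{k-1}\Pi\rho_0\big)\le k\sqrt{\varepsilon_h}+d_H(\rho_0^h,\rho_0)+\sqrt{C_{\rho_0}h}.$$
The right side tends to zero uniformly for $kh\le\tau+h$. Apply Theorem 5.2 with initial value $\Pi\rho_0$. ∎

**Corollary 5.5** (Consistency). *The limit equals the solution $\mu_t$ of (1.1) on $(0,\tau]$ if and only if $\mu_t\in\mathcal S$ for all $t\in[0,\tau]$.*

*Proof.* Necessity holds because $\mathcal S_E$ is closed and $\mu_t$ is $L^1$-continuous.

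Conversely, if $\mu_t\in\mathcal S$ on $[0,\tau]$, then $\Pi\rho_0=\rho_0$. The weak form of (1.1) and its entropy dissipation identity [3, Section 11.2] are (5.1) and (5.2) with equality. Uniqueness on $[0,\tau]$ gives the claim. ∎

### 5.3. Asymptotic convergence

**Theorem 5.6.** *With $C_0=3400$, every $\rho\in\mathcal S$ satisfies*
$$\mathcal H(\rho)\le C_0\,\frac{1+B}K\,\mathcal I(\rho). \tag{5.5}$$
*Consequently, for every $\rho_0\in\mathcal P$ and every diffusion coefficient $D>0$,*
$$\mathcal H(\mathsf F_t\Pi\rho_0)\le\exp\Big(-\frac{KD\,t}{C_0(D+B)}\Big)\mathcal H(\rho_0).$$

Thus, on $\mathcal S$, the Holley–Stroock factor $e^B$ becomes linear in $B$. The proof uses an isoperimetric estimate at scale $\sqrt{(1+B)/K}$. Let $A^r$ denote the closed $r$-neighborhood of $A$.

**Lemma 5.7.** *For every Borel set $A$ and $r>0$,*
$$\rho_*(A)\,\big(1-\rho_*(A^r)\big)\le e^{2B-Kr^2/4}\,\rho_*(A^r)\,\big(1-\rho_*(A)\big).$$

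*Proof.* Let $\gamma\propto e^{-U}$, let $\Phi$ be the normal distribution function, and put $\ell(a)=\log\frac a{1-a}$. The Bakry–Ledoux inequality [4] states that
$$\Phi^{-1}(\gamma(A^r))\ge\Phi^{-1}(\gamma(A))+\sqrt K\,r .$$
Mills' bound $1-\Phi(|x|)\le\Phi'(x)/|x|$ gives $(\ell\circ\Phi)'(x)\ge|x|$. The integral of $|x|$ over an interval of length $\sqrt K r$ is at least $Kr^2/4$. So $\ell(\gamma(A^r))\ge\ell(\gamma(A))+Kr^2/4$. Replacing $\gamma$ by $\rho_*$ changes each value of $\ell$ by at most $B$. ∎

*Proof of Theorem 5.6.* Write $\rho=e^u\rho_*$, $f=e^{u/2}$ and $\sigma^2=8(1+B)/K$. Integrals over $\mathbb R^d$ and norms in this proof refer to $\rho_*$. We abbreviate $\mathcal H=\mathcal H(\rho)$ and $\mathcal I=\mathcal I(\rho)$.

We have $\mathcal H=\int\psi(u)$, where $\psi(u)=(u-1)e^u+1\ge0$. Moreover
$$\psi(u)\le5(f-1)^2+(u-1)_+e^u. \tag{5.6}$$
Indeed, for $u\le1$ the bound $\log f\le f-1$ gives $\psi(u)\le(2f+1)(f-1)^2\le5(f-1)^2$. For $u>1$ we have $5(f-1)^2\ge1$.

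*The first term of (5.6).* Let $g(x)=\min_{|z|\le\sigma}f(x+z)$. Then $\{g\le t\}=\{f\le t\}^\sigma$. Since $f$ is convex, $0\le f-g\le\sigma|\nabla f|$.

Put $a=\rho_*(f\le t)$ and $c=\rho_*(g\le t<f)$. Lemma 5.7 gives $a(1-a-c)\le\frac12(a+c)(1-a)$. Hence $\min(a,1-a)\le4c$.

Let $m$ be a median of $f$. Multiplying by $2|t-m|$ and integrating in $t$, we obtain
$$\|f-m\|^2\le4\int\big(2|f-m|(f-g)+(f-g)^2\big)\le8\sigma\|f-m\|\,\|\nabla f\|+4\sigma^2\|\nabla f\|^2 .$$
Thus $\|f-m\|\le9\sigma\|\nabla f\|$. Since $\|f\|=1$ and $\|\nabla f\|^2=\mathcal I/4$,
$$\int(f-1)^2=2\Big(1-\int f\Big)\le2\operatorname{Var}f\le41\sigma^2\mathcal I .$$

*The second term of (5.6).* Let $A=\{u\le1\}$, $\delta=\operatorname{dist}(\cdot,A)$ and $\alpha=\rho_*(A^c)$. Markov's inequality gives $\alpha\le1/e$. Also $\alpha\le\mathcal H$, because $\psi(u)\ge1$ on $A^c$.

Lemma 5.7 gives $\rho_*(\delta^2/\sigma^2>1+y)\le\alpha e^{-2y}$ for $y\ge0$. Hence $\int_{A^c}e^{\delta^2/\sigma^2}\le2e\alpha$. Young's inequality $se^u\le(u-1)e^u+e^s$, applied on $A^c$ with $s=\delta^2/\sigma^2$, yields
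$$\sigma^{-2}\int\delta^2e^u\le\mathcal H+(2e-1)\alpha\le6\mathcal H .$$
By convexity, $(u-1)_+\le|\nabla u|\,\delta$. Cauchy–Schwarz therefore gives $\int(u-1)_+e^u\le\sqrt{6\sigma^2\mathcal H\mathcal I}$.

*Conclusion.* Altogether,
$$\mathcal H\le205\sigma^2\mathcal I+\sqrt{6\sigma^2\mathcal H\mathcal I}\le208\sigma^2\mathcal I+\mathcal H/2,$$
which proves (5.5). The decay follows from the equality in (5.2) and from $\mathcal H(\Pi\rho_0)\le\mathcal H(\rho_0)$. To restore $D$, replace $(K,B,t)$ by $(K/D,B/D,Dt)$. ∎

## 6. Examples

Let $X_t^x$ solve $dX=-\nabla V(X)\,dt+\sqrt2\,dW$ with $X_0=x$. By reversibility, the solution of (1.1) starting from $e^u\rho_*$ is
$$\mu_t(x)=\rho_*(x)\,\mathbb E\,e^{u(X_t^x)}. \tag{6.1}$$

### 6.1. Quadratic potentials

**Proposition 6.1.** *If $V$ is quadratic, the limit of the scheme is the solution of (1.1) started from $\Pi\rho_0$. Suppose in particular that $\rho_*=N(m,\operatorname{diag}(s_i))$ and $\rho_0=N(0,I)$. Then the limit is Gaussian, with the same mean as $\mu_t$ and with variances*
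$$s_i+(1-s_i)_+\,e^{-2t/s_i}\qquad\text{in place of}\qquad s_i+(1-s_i)\,e^{-2t/s_i}.$$

*Proof.* Here $X_t^x$ is affine in $x$. By (6.1) and Hölder's inequality, (1.1) preserves $\mathcal S$. So Corollary 5.5 applies with initial value $\Pi\rho_0$.

In the Gaussian case, let $\nu=N(0,\operatorname{diag}(\max(s_i,1)))=e^u\rho_*$. Then $u$ is convex and $\rho_0\le_{cx}\nu$. Moreover $\int u\,d\rho_0=\int u\,d\nu$, because $u$ is affine in every coordinate whose variance changes. Every admissible $v$ in (4.1) therefore satisfies
$$\int v\,d\rho_0\le\int v\,d\nu\le\mathcal H(\nu)=\int u\,d\rho_0 .$$
Hence $\Pi\rho_0=\nu$, and the Ornstein–Uhlenbeck formulas give the result. ∎

All the exactly solvable benchmarks in [23, Section 6.1] have $s_i\le1$. They lie precisely in the range where the two formulas agree.

### 6.2. More general potentials

For every other potential, the scheme can fail without an initial jump. The next statement parallels Kolesnikov's theorem on diffusions that preserve log-concavity [21].

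**Proposition 6.2.** *If $V$ is not quadratic, there is $a\in\mathbb R^d$ such that $\rho_0\propto e^{a\cdot x}\rho_*$ belongs to $\mathcal S$, but $\mathsf F_t\rho_0\ne\mu_t$ for all small $t>0$.*

*Proof.* Since $\nabla V$ is not affine, $a\cdot\nabla V$ fails to be concave for some $a$. As $\nabla V$ is Lipschitz, Itô's formula gives, for each $x$,
$$\log\mathbb E\,e^{a\cdot X_t^x}=a\cdot x+t\big(|a|^2-a\cdot\nabla V(x)\big)+o(t).$$
For small $t$, this continuous function violates midpoint convexity at a fixed pair of points. By (6.1), $\mu_t\notin\mathcal S$, whereas $\mathsf F_t\rho_0\in\mathcal S$. ∎

### 6.3. Networks of constant depth

In [23] the depth is the same at every time step. Any finite segment of an $\varepsilon$-solution in $\mathcal N_\infty$ is also an $\varepsilon$-solution in $\mathcal N_L$ for all large $L$. So the limit in Theorem 5.4 is realized by runs of constant depth. When there is an initial jump, every sufficiently deep run is inconsistent.

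**Proposition 6.3.** *Let $T_0=\mathrm{id}$ and suppose that $V-|x|^2/2$ is not convex. There are $t_0>0$ and depths $L(h)$ with the following property. For any $o(h)$-solutions in classes $\mathcal N_L$ with $L\ge L(h)$, and any $0<t<t_0$, the density $\mu_t$ is not a weak limit point of $\rho^h_{\lceil t/h\rceil}$.*

*Proof.* The hypothesis says that $p\notin\mathcal S$, so $\mathcal H(\Pi p)<\mathcal H(p)$. We have $m_h(p)\le m_0(p)=\mathcal H(\Pi p)$. By Theorems 4.2 and 4.4, we can choose $L(h)$ so that the first infimum is at most $\mathcal H(\Pi p)+h$.

At later steps $T_k$ is itself a competitor. Hence $\mathcal H(\rho_k^h)\le\mathcal H(\Pi p)+h+k\varepsilon_h$ for $k\ge1$. By lower semicontinuity, every weak limit point has entropy at most $\mathcal H(\Pi p)$. But $\mathcal H(\mu_t)\to\mathcal H(p)$ as $t\to0$. ∎

## 7. Discussion

Displacements $v$ with $\nabla\cdot(\rho v)=0$ leave the density unchanged to first order, so discarding them is correct for the metric tensor. At finite amplitude they spread mass, and a rich network can use them to realize any martingale coupling at no cost. If $\widehat W$ is replaced by $\|T-T_k\|_{L^2(p)}$, the distance underlying the metric of [18], the infimum in Theorem 3.1 becomes $W_2$ and this mechanism disappears.

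Our results concern the variational problem (1.2). They do not contradict the estimates in [23] for the parametric ODE or for a fixed network under the coercivity assumption. Nor do they describe the implementation in [23], which takes a limited number of Adam steps and need not find the minimizers studied here.

We have not obtained a rate in Theorem 5.4 or a bound on $L(h)$. We also do not know whether every sufficiently deep run of constant depth converges to $\mathsf F_t\Pi\rho_0$.

## Appendix A. Proof of Lemma 3.2

We use the following elementary fact here and in Appendix B.

**(R)** If $\rho$ is atomless, $S\in L^2(\rho)$, $\nu$ has finite second moment and $\delta>0$, then some Borel map $S'$ satisfies $S'_\sharp\rho=\nu$ and $\|S'-S\|_{L^2(\rho)}\le W_2(S_\sharp\rho,\nu)+\delta$.

To see this, approximate $S$ by a finite-valued map. Then push the restriction of $\rho$ to each level set onto the part of $\nu$ assigned to that value by an optimal plan.

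Fix an orthonormal basis $(e_j)$ of $L^2(\rho;\mathbb R^d)$ and define
$$[v]=\|P_\rho v\|+\sum_{j\ge1}2^{-j}|\langle v,e_j\rangle|\le2\|v\| .$$
All maps with law $\nu$ have the same $L^2$ norm. It therefore suffices to find such maps $S$ with $[S-b]$ arbitrarily small.

*Step 1: one lamination.* Let $A$ be Borel, $q\in[0,1]$ and $a\in\mathbb R^d$. Since $d\ge2$, there is a unit vector $\xi\perp a$. Let $\chi$ be the 1-periodic extension of $1_{[0,q)}$, and put $A_n=\{x\in A:\chi(n\xi\cdot x)=1\}$. We claim that
$$\rho(A_n)\to q\rho(A),\qquad\big[(1_{A_n}-q1_A)\,a\big]\to0. \tag{A.1}$$
The Riemann–Lebesgue lemma handles everything except the projection. For the projection we may, by density, replace $1_A$ by $\zeta/\rho$ with $\zeta\in C_c^\infty$.

Let $G$ be a bounded primitive of $\chi-q$, and put $g_n=\zeta\,G(n\xi\cdot x)/n$. The field
$$z_n=a\,\partial_\xi g_n-\xi\,\partial_ag_n=\zeta\,\big(\chi(n\xi\cdot x)-q\big)\,a+O(1/n)$$
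is divergence free and supported in $\operatorname{supp}\zeta$. So $P_\rho(z_n/\rho)=0$, and (A.1) follows.

*Step 2: finitely many values.* Let $y_1,\dots,y_m$ have probability weights $q_i$ and mean $\bar y$. We claim that there are maps $S:A\to\{y_i\}$ making $[1_A(S-\bar y)]$ and all $|\rho(S=y_i)-q_i\rho(A)|$ arbitrarily small.

We argue by induction on $m$. The case $q_1=1$ is trivial. Otherwise let $y'=\sum_{i\ge2}q_iy_i/(1-q_1)$, and apply Step 1 with $q=q_1$ and $a=y_1-y'$. The map equal to $y_1$ on $A_n$ and to $y'$ on $A\setminus A_n$ differs from $1_A\bar y$ by $(1_{A_n}-q_11_A)a$. Fix $n$ large and apply the induction hypothesis on $A\setminus A_n$.

*Step 3: the general case.* Choose a finite-valued $Y'$ with $\|Y-Y'\|_{L^2}<\delta$. Choose a finite partition $(A_j)$ of $\mathbb R^d$ so fine that
$$b'=\sum_j1_{A_j}\,\mathbb E[Y'\,|\,X\in A_j]$$
satisfies $\|b'-b\|<2\delta$.

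Apply Step 2 on each $A_j$ to the conditional law of $Y'$. This gives $S$ with $[S-b']<\delta$ and $W_2(S_\sharp\rho,\nu)<2\delta$. By (R) there is $S'$ with law $\nu$ and $\|S'-S\|<3\delta$. Then $[S'-b]<11\delta$. ∎

## Appendix B. Proof of Theorem 4.2

Consider diffeomorphisms $T$ for which $T-\mathrm{id}$ and $\log\det\nabla T$ are bounded. Planar flows are of this kind. For such maps,
$$\mathcal H(T_\sharp p)=\int\big(V\circ T+\log p-\log\det\nabla T\big)\,dp .$$
Since $\nabla V$ has linear growth, this is continuous for the distance
$$\mathsf d(T,T')=\|T-T'\|_{L^2(p)}+\|\log\det\nabla T-\log\det\nabla T'\|_{L^1(p)} .$$
Let $\mathcal G$ be the group of time-one flows of smooth, compactly supported, time-dependent vector fields. We show that $\mathcal G$ lies in the $\mathsf d$-closure of $\mathcal N_\infty$, and then that $\mathcal G$ is universal.

*Step 1: approximation of $\mathcal G$.* Say that fields converge *boundedly* if they and their first spatial derivatives are uniformly bounded and converge locally uniformly. Bounded convergence implies $\mathsf d$-convergence of the flows. This follows from Grönwall's lemma, Liouville's formula for the Jacobian, and dominated convergence.

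We make three successive bounded approximations:

1. Replace the field by one that is piecewise constant in time.
2. Replace each $C_c^\infty$ field by truncated Riemann sums of its Fourier integral. These are finite sums of fields $a\cos(w\cdot x+b)$.
3. Let $\kappa(s)=\tanh(s+1)-\tanh(s-1)$. Then $\kappa*\cos=c\cos$, with $c=2\pi\sin1/\sinh(\pi/2)\neq0$. Since $\kappa$ and $\kappa'$ decay exponentially, truncated Riemann sums of this convolution converge boundedly.

It remains to approximate the flow of $v=\sum_{i=1}^m v_i$, where $v_i=a_i\tanh(w_i\cdot x+b_i)$. For small $s$, each $\mathrm{id}+sv_i$ is a planar layer. Their composition is $\mathrm{id}+sv+O(s^2)$, uniformly together with its first derivatives. The iterates of this consistent one-step method converge to the flow of $v$, uniformly together with their Jacobians. Composing over the time intervals finishes this step.

*Step 2: universality of $\mathcal G$.* We use a theorem of Brenier and Gangbo [8]. For $d\ge2$, every Lebesgue measure preserving map of $(0,1)^d$ is an $L^2$ limit of time-one flows of smooth, compactly supported, time-dependent, divergence-free fields. Conjugate by the coordinatewise normal distribution function. It follows that every $p$-preserving map is a limit in $p$-measure of $p$-preserving elements of $\mathcal G$.

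Let $\nu=T_\sharp p\in\mathcal P$ and $\delta>0$. There is a smooth positive density $\nu'$, equal to $p$ outside a compact set, such that
$$W_2(\nu',\nu)<\delta,\qquad\mathcal H(\nu')<\mathcal H(\nu)+\delta .$$
To construct it, first truncate and mollify $\nu$ to obtain a density $\nu_1\in C_c^\infty$. Then take $\nu'=(1-\int\chi p)\nu_1+\chi p$, where $0<\chi\le1$ is smooth, equals 1 near infinity, and is small on a large ball.

Following Moser [26], write $p-\nu'=\nabla\cdot z$ with $z\in C_c^\infty$. The time-one flow $F$ of $z/((1-t)p+t\nu')$ belongs to $\mathcal G$ and satisfies $F_\sharp p=\nu'$.

By (R), choose $T'$ with $T'_\sharp p=\nu'$ and $\|T'-T\|_{L^2(p)}<2\delta$. The map $F^{-1}\circ T'$ preserves $p$. So it is a limit in measure of $p$-preserving maps $s_n\in\mathcal G$.

The maps $F\circ s_n\in\mathcal G$ converge in measure to $T'$, and they all have law $\nu'$. Their squares are therefore uniformly integrable, so they converge in $L^2(p)$. Their entropy is exactly $\mathcal H(\nu')$. Letting $\delta\to0$ completes the proof. ∎
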